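\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Learning Rules That Converge Linearly on Every Well-posed Data Set Compute the Gradient:\\ A Rigidity Theorem for Analytic Scalar-output Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization, target propagation and feedback alignment aim to train neural networks without the back-propagated gradient. Their guarantees concern relaxed objectives or special data, which leaves open how far a reliable method can depart from the gradient. We answer this question for rules that add up one update signal per sample. The model is analytic, scalar-valued and nondegenerate, with at least two inputs, and the rule's feedback need only be continuous in the input. Suppose that on every realizable data set with a positive definite Hessian, some smooth optimizer driven by the rule converges locally at a linear rate. We prove that the feedback is then the true per-sample gradient, up to one fixed invertible matrix and a positive weight for each sample. The converse also holds. For tanh networks of any depth, with generic weights and hidden widths at least two, we classify all layer-wise rules with this property. In particular, a backward pass with an analytic gate must use the exact activation derivative and the forward weights, up to rescaling. The proof reduces convergence to the sign of a determinant, and the sign condition to the fundamental theorem of projective geometry.
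\end{abstract}

\section{Introduction}
Back-propagation is the standard way to assign credit to hidden layers. It needs the derivative of every activation and the transpose of every weight matrix, and its signals can vanish with depth. Many methods have been designed to avoid one or more of these requirements.

Alternating minimization gives each layer auxiliary variables and solves a sequence of simple subproblems \cite{mac,taylor,zeng}. The mDLAM algorithm of Wang, Li and Zhao \cite{wang} replaces each activation constraint $a=h(z)$ by $|a-h(z)|\le\varepsilon$. Its subproblems are convex and never mention $h'$, and its goal is gradient-free training at a linear rate for all hyperparameters. Target propagation inverts the layers \cite{dtp,zorb}. Feedback alignment replaces the transposed weights by other matrices \cite{fa,dfa,sign}. In all these methods, each sample contributes a signal, and the weights move in response to the sum of the signals.

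Two questions remain. \textbf{1. Can a signal other than the gradient solve the original problem reliably?} Gradient descent converges linearly near every zero-loss solution with a positive definite Hessian. This is a modest guarantee, and one would like a replacement to share it. \textbf{2. How much freedom does the designer have?} It is often argued that a signal only has to be roughly aligned with the gradient. If that were enough for all data, reliable rules would form a large class.

We show that the class is as small as it could be. Let $A(x)$ be the gradient of the network output with respect to the weights, and let $B(x)$ be the signal that the rule produces per unit of error at input $x$. Under Assumption~\ref{ass:model} below, a continuous $B$ shares the guarantee above if and only if
\[
B(x)=c(x)\,M A(x),\qquad c(x)>0,\quad M\text{ constant and invertible}.
\]
Our contributions are the following.
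\begin{itemize}
\item We prove this equivalence for nondegenerate analytic scalar-output models with at least two inputs. The optimizer may use momentum, contracting auxiliary variables and any preconditioner, and it may be tuned to the data set.
\item We show that failure is robust. Every other rule with nowhere vanishing feedback fails on an open set of data sets, for all preconditioners with positive determinant. For a suitable input density it fails with probability tending to one as the sample grows.
\item We classify layer-wise rules for generic tanh networks. The obstruction already appears at a sample size that is independent of the input dimension, namely $4m+1$ for one hidden layer of width $m$.
\item We analyze a sweep that opens and closes the tolerance of \cite{wang}. For a wide random tanh layer with fixed output weights, it is unstable with high probability on any affinely dependent set of distinct inputs of equal norm.
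\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the models, rules and algorithms. Section~\ref{sec:analysis} states the results and their limits, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:related}
\textbf{Alternating minimization for deep learning.} Convergence to critical points of penalized objectives is proved in \cite{zeng}, and rates under the Kurdyka--{\L}ojasiewicz property are given in \cite{xu}. The linear rate in \cite{wang} is stated for the relaxed objective under local strong convexity. Akiyama \cite{akiyama} obtains arbitrarily small loss when the inputs are linearly independent. Quadratic-penalty methods are known to approximate back-propagation when errors are small \cite{pc}. Our result shows that such a relation is necessary for reliability on all data.

\textbf{Other gradient-free rules.} Feedback alignment converges for sufficiently wide two-layer networks \cite{song}. Particular rules are also known to fail. Examples are Gauss--Newton targets in nonlinear networks \cite{meulemans}, the identity surrogate derivative \cite{yin}, and off-policy temporal-difference learning \cite{baird}. Each of these results treats one rule. We characterize all rules with continuous feedback.

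\textbf{General arguments for the gradient.} Baldi and Sadowski \cite{baldi} compare rules by the information that they carry about the gradient. Shoji, Suzuki and Kozachkov \cite{shoji} write an improving update as a natural gradient step. Their metric may depend on the data set, so the statement does not determine per-sample signals. The closest result that we know is Osband's principle in statistics \cite{osband}: under suitable conditions, estimating functions with the same zeros for all distributions differ by a matrix. In our setting the labels are realizable, so the true solution is a zero of \emph{every} rule. The conclusion must come from local convergence instead, and the weight $c(x)$ makes it projective rather than linear.

\textbf{Tools.} We use the nets of M\"obius \cite{mobius}, the parity argument known in control as the odd-number limitation \cite{nakajima}, and Ax's theorem \cite{ax}. The need for two input dimensions parallels Mairhuber's theorem on interpolation \cite{mairhuber}. Nondegeneracy of generic tanh networks goes back to Fefferman \cite{fefferman} and Fukumizu \cite{fukumizu}. We derive the form that we need from Ax's theorem.

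\section{Model and Algorithms}\label{sec:model}
\begin{table}[h]
\centering\small
\begin{tabular}{cl}
\hline
Notation & Description\\ \hline
$X\subset\R^d$ & Connected open set of inputs.\\
$\theta^*\in\R^P$ & Weights that generate the labels.\\
$A(x)$ & Gradient $\nabla_\theta f(\theta^*,x)$ of the output.\\
$\Phi$, $B(x)$ & Learning rule and its feedback.\\
$z_l$, $a_l$, $n_l$ & Pre-activation, activation and width of layer $l$.\\
$\delta_l$, $b_l$ & Error of layer $l$ under back-propagation and under the rule.\\ \hline
\end{tabular}
\caption{Notation.}
\end{table}

\subsection{The Training Problem}
Let $f(\theta,x)$ be a smooth scalar-valued model. A \emph{data set} is a tuple $S=(x_1,\dots,x_n)\in X^n$, with repetitions allowed. Unless stated otherwise, its labels are $y_i=f(\theta^*,x_i)$.
\begin{problem}\label{prob}
$\displaystyle\min_\theta\ \tfrac12\sum\nolimits_{i=1}^n\bigl(f(\theta,x_i)-y_i\bigr)^2 .$
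\end{problem}
We call $S$ \emph{well-posed} if $A(x_1),\dots,A(x_n)$ span $\R^P$. Equivalently, Problem~\ref{prob} has a positive definite Hessian at $\theta^*$.

\begin{assumption}\label{ass:model}
The map $A:X\to\R^P\setminus\{0\}$ is real analytic, and its values span $\R^P$. At every $x\in X$, the vectors $A(x),\partial_1A(x),\dots,\partial_dA(x)$ span a space of dimension at least three.
\end{assumption}
The first sentence says that no parameter is redundant. The second says that the direction of the gradient varies in at least two dimensions.

Our main example is the \emph{tanh network} with $L\ge2$ layers, $h=\tanh$, and
\[
a_0=x,\qquad z_l=W_la_{l-1}+\beta_l,\qquad a_l=h(z_l)\quad(l<L),\qquad f=z_L\in\R .
\]
Put $\tilde a_l=(1,a_l)$. The block of $A$ for layer $l$ is $\delta_l\tilde a_{l-1}^T$, where
\[
\delta_L=1,\qquad \delta_l=h'(z_l)\odot W_{l+1}^T\delta_{l+1}.
\]
\begin{assumption}\label{ass:net}
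The model is a tanh network with $d\ge2$ and all hidden widths at least two. The weights $\theta^*$ are generic, and $X$ is a convex open set on which the vector $\delta_1(x)$ is never zero.
\end{assumption}
Genericity is defined in Appendix~\ref{app:def} and holds for almost every $\theta^*$. A small ball around almost any input can serve as $X$.

\subsection{Learning Rules and Optimizers}
\begin{definition}[Rule]
A rule is a map $\Phi(\theta,x,y)\in\R^P$ that is $C^1$ in $(\theta,y)$ near $(\theta^*,f(\theta^*,x))$ and vanishes whenever $y=f(\theta,x)$. Its feedback
\[
B(x)=-\partial_y\Phi\bigl(\theta^*,x,f(\theta^*,x)\bigr)
\]
is required to be continuous on $X$. The total signal is $G_S(\theta)=\sum_i\Phi(\theta,x_i,y_i)$. We call $\Phi$ a \emph{gradient rule} at $\theta^*$ if $B=cMA$ for a continuous $c:X\to(0,\infty)$ and a constant invertible matrix $M$.
\end{definition}

\begin{definition}[Driven algorithm]\label{def:alg}
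An algorithm driven by $\Phi$ on $S$ is a $C^1$ iteration
\[
\theta^{k+1}=\theta^k-\Gamma(\theta^k,u^k),\qquad u^{k+1}=U(\theta^k,u^k),
\]
with a finite-dimensional, possibly empty, state $u$ and a fixed point $(\theta^*,u^*)$, such that:
\begin{itemize}
\item[(a)] $\partial_uU(\theta^*,u^*)$ has spectral radius below one. Thus, for frozen $\theta$ near $\theta^*$, the state settles at a point $u(\theta)$.
\item[(b)] $\Gamma(\theta,u(\theta))=HG_S(\theta)+o(\|\theta-\theta^*\|)$ for some matrix $H$, called the preconditioner.
\end{itemize}
The maps $\Gamma,U$ and the matrix $H$ may depend on $S$ in any way.
\end{definition}
The state can hold past iterates, momentum buffers or per-sample auxiliary variables. For instance, Nesterov extrapolation with a constant coefficient has $u^{k+1}=\theta^k$ and $H=\eta I$. Layer-wise least squares has a block diagonal $H$ made of inverse Gram matrices.

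A rule for a tanh network is \emph{layer-wise} if the block of $B$ for layer $l$ has the form $b_l(x)\tilde a_{l-1}^T$. Three families illustrate the definition.

\textbf{1. Quadratic penalties.} Let $e_l=W_la_{l-1}+\beta_l-z_l$ with $a_l=h(z_l)$. Minimize $\frac12(z_L-y)^2+\frac\rho2\sum_l\|e_l\|^2$ over $z$ near the forward pass, and send the signals $e_l\tilde a_{l-1}^T$. To first order, $z_L-y=f-y-\sum_l\delta_l^Te_l$. Hence
\[
b_l=\delta_l\Big/\Bigl(\rho+\sum\nolimits_s\|\delta_s\|^2\Bigr).
\]
This is a gradient rule whose weight $c$ depends on the input.

\textbf{2. Inequality constraints.} Run mDLAM from a forward pass with a fixed tolerance and no regularizer. Each hidden $z_l$ is feasible and already minimizes its subproblem. By induction it never moves, and neither do the hidden weights. The experiments in \cite{wang} shrink the tolerance, which can force $z_l$ to follow $a_l$. Algorithm~\ref{alg} is an idealization of this mechanism. Its feedback is $b_L=1$ and $b_l=\tau^{-1}h'(z_l)^{-1}\odot W_{l+1}^Tb_{l+1}$.

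\begin{algorithm}[h]
\caption{One tolerance cycle for a sample with small error}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the forward pass and set $e_L=z_L-y$.
\FOR{$l=L-1$ down to $1$}
\STATE Open the tolerance and move the activation: $\hat a_l=a_l-W_{l+1}^Te_{l+1}/\tau$.
\STATE Close it by moving the pre-activation: $\hat z_l=h^{-1}(\hat a_l)$, \ $e_l=z_l-\hat z_l$.
\ENDFOR
\STATE Output the signals $e_l\tilde a_{l-1}^T$.
\end{algorithmic}
\end{algorithm}

\textbf{3. Modified backward passes.} Given a gate $\psi:\R\to\R$ and matrices $R_l$, which may depend on $\theta^*$, set
\begin{equation}\label{eq:back}
b_L=1,\qquad b_l=\psi(z_l)\odot R_{l+1}^Tb_{l+1}.
\end{equation}
This includes surrogate derivatives, random feedback \cite{fa}, sign-symmetric feedback \cite{sign} and Algorithm~\ref{alg}.

\section{Convergence Analysis}\label{sec:analysis}
Linear convergence always means local linear convergence to the fixed point, as defined in Appendix~\ref{app:def}. For $p\in X^P$, let $A_p$ and $B_p$ be the square matrices with columns $A(p_i)$ and $B(p_i)$. Let
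\[
\Omega=\{p\in X^P:\det A_p\ne0\},\qquad J_S=\sum\nolimits_iB(x_i)A(x_i)^T .
\]

\subsection{Convergence Properties}
The first lemma removes the optimizer from the problem.
\begin{lemma}[Determinant Test]\label{lem:det}
If an algorithm driven by $\Phi$ on $S$ converges linearly, then $\det H\det J_S>0$. If $\det H\det J_S<0$, then it is linearly unstable.
\end{lemma}

The second lemma is the core of the paper. The signs of the determinants alone determine the feedback.
\begin{lemma}[Orientation Rigidity]\label{lem:rigid}
Let Assumption~\ref{ass:model} hold. Let $B:X\to\R^P\setminus\{0\}$ be continuous, and suppose that $B(V)$ spans $\R^P$ for every nonempty open $V\subset X$. If $\det B_p$ takes both signs on no connected component of $\Omega$, then $B=cMA$ with $c>0$ continuous and $M$ invertible.
\end{lemma}

The third lemma connects the general statement to deep networks.
\begin{lemma}[Tanh Networks]\label{lem:net}
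Assumption~\ref{ass:net} implies Assumption~\ref{ass:model}. Under Assumption~\ref{ass:net}, a layer-wise rule is a gradient rule if and only if
\begin{equation}\label{eq:layer}
b_l(x)=c(x)N_l\delta_l(x)\qquad(l=1,\dots,L)
\end{equation}
for a continuous $c>0$ and constant invertible matrices $N_l$.
\end{lemma}

\subsection{Which Rules Converge}
\begin{theorem}[Only Gradient Rules Converge on All Well-posed Data]\label{thm:main}
Under Assumption~\ref{ass:model}, the following are equivalent for a rule $\Phi$.
\begin{itemize}
\item[(a)] On every well-posed data set, some algorithm driven by $\Phi$ converges linearly.
\item[(b)] $\det B_p\neq0$ for every $p\in\Omega$.
\item[(c)] $\Phi$ is a gradient rule at $\theta^*$.
\end{itemize}
The equivalence remains true if (a) is restricted to any one sample size $n\ge P$.
\end{theorem}
Any weights can play the role of $\theta^*$. So a rule that satisfies (a) for all realizable labels computes the direction of the gradient, up to a linear change of coordinates, wherever Assumption~\ref{ass:model} holds.

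Theorem~\ref{thm:main} allows arbitrary preconditioners. For the usual ones, which have positive determinant, the bad data sets are not exceptional.
\begin{theorem}[Robust Failure]\label{thm:open}
Let Assumption~\ref{ass:model} hold. Suppose that $\Phi$ is not a gradient rule at $\theta^*$ and that $B$ never vanishes. Call a well-posed data set \emph{bad} if no algorithm driven by $\Phi$ with $\det H>0$ converges linearly on it.
\begin{itemize}
\item[(a)] For every $n\ge P$, the bad data sets contain a nonempty open subset of $X^n$.
\item[(b)] There is a probability density on $X$ for which $n$ independent inputs form a bad data set with probability tending to one as $n\to\infty$.
\end{itemize}
If $B$ spans $\R^P$ on every nonempty open set, then both statements hold with the stronger requirement that all these algorithms are linearly unstable.
\end{theorem}

For layer-wise rules the obstruction can occur with far fewer samples than parameters. Let $P_2=P-(d-2)n_1$ be the number of parameters of the same architecture with two inputs.
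\begin{theorem}[Layer-wise Rules]\label{thm:layer}
Under Assumption~\ref{ass:net}, a layer-wise rule satisfies exactly one of the following.
\begin{itemize}
\item[(a)] Its errors have the form \eqref{eq:layer}.
\item[(b)] There are $P_2$ inputs in $X$ whose gradients $A(x_i)$ are linearly independent and whose feedback vectors $B(x_i)$ are linearly dependent.
\end{itemize}
In case (b), suppose that $\Phi(\theta^*,x,y)=(f(\theta^*,x)-y)B(x)$. Then these inputs admit labels that are fitted exactly by weights arbitrarily close to $\theta^*$, while at $\theta^*$ the total signal is zero and the gradient of the loss is not.
\end{theorem}
The last statement applies to every optimizer, smooth or not, that stays at rest when it receives no signal.

\begin{theorem}[Backward Passes]\label{thm:back}
Let Assumption~\ref{ass:net} hold and let $\psi$ be real analytic. The feedback \eqref{eq:back} is that of a gradient rule if and only if
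\[
\psi=\gamma h',\qquad R_{l+1}=\gamma^{-1}D_{l+1}^{-1}W_{l+1}D_l\quad(1\le l<L)
\]
for some $\gamma\neq0$ and invertible diagonal matrices $D_l$ with $D_L=1$. If $L\ge3$, direct feedback, given by $b_L=1$ and $b_l=h'(z_l)\odot v_l$ for constant vectors $v_l$, is never a gradient rule.
\end{theorem}
Thus Theorems~\ref{thm:main}--\ref{thm:layer} rule out Algorithm~\ref{alg} and every analytic surrogate that is not a multiple of $h'$. Diagonal scalings preserve the ratio $W_{11}W_{22}/(W_{12}W_{21})$ of entries of a matrix. So for $L\ge3$ and almost every $\theta^*$, they also rule out fixed feedback matrices and sign-symmetric feedback.

These are worst-case statements. For the tolerance cycle, failure is also typical.
\begin{theorem}[Inverting the Activation]\label{thm:invert}
Let $f=\sum_{j=1}^mv_j\tanh(w_j^T\tilde x)$, where $\tilde x=(1,x)$ and the weights $v_j=\pm m^{-1/2}$ are fixed. Let $x_1,\dots,x_n$ be distinct inputs of equal norm, labelled by independent standard Gaussian weights $w_j^*$. In each sweep, compute the targets $\hat z$ by Algorithm~\ref{alg} and give each $w_j$ its minimum-norm least-squares correction. Near $\theta^*$ the residual vector then evolves to first order by $r\mapsto(I-K/\tau)r$, where:
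\begin{itemize}
\item[(a)] If the inputs are affinely independent, then $K=I$.
\item[(b)] Otherwise, with probability tending to one as $m\to\infty$, $K$ has an eigenvalue with negative real part. The sweep is then linearly unstable for every $\tau>0$.
\end{itemize}
\end{theorem}
Case (b) holds whenever $n\ge d+2$.

\subsection{Discussion}
\textbf{1. Penalties versus inequality constraints.} Both formulations are written without $h'$. Minimizing a quadratic penalty nevertheless reproduces the gradient, and so passes the test of Theorem~\ref{thm:main}. Closing an inequality constraint transmits $1/h'$ and fails it. This does not conflict with convergence statements about the relaxed objective, since Problem~\ref{prob} is the unrelaxed one.

\textbf{2. Alignment versus rigidity.} Feedback close to $A$ works on data sets that are conditioned well enough, by continuity of eigenvalues. Our results say that no approximation outside the family $cMA$ works on all well-posed data sets. They are also compatible with guarantees for very wide networks, where the output layer alone can fit the data.

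\textbf{3. Necessity of the hypotheses.} With one input, take $A=(1,x,x^2)$ and $B=(1,e^x,e^{2x})$. Condition (b) of Theorem~\ref{thm:main} holds and (c) fails. Continuity is needed as well: for any injection $\iota:X\to\R$, the map $B=(1,\iota,\dots,\iota^{P-1})$ satisfies (b).

\textbf{4. What is not covered.} We do not treat ReLU networks, vector outputs, or methods that also consult the value of the loss. We do not bound the condition number of the bad data sets.

\section{Conclusion}\label{sec:conclusion}
For nondegenerate analytic scalar-output models with at least two inputs, a per-sample rule with continuous feedback matches the local guarantee of gradient descent exactly when it computes the gradient, up to a fixed matrix and sample weights. Momentum, auxiliary variables and preconditioning in the sense of Definition~\ref{def:alg} do not enlarge this class. In this setting, a gradient-free method must either obtain the gradient by another route or restrict the data on which it promises linear convergence.

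\appendix
\section*{Appendix}
\section{Definitions}\label{app:def}
\begin{definition}[Linear Convergence and Instability]
Let $\xi^*$ be a fixed point of a $C^1$ map $T$. The iteration converges linearly if there are $C$ and $q<1$ such that $\|T^k(\xi)-\xi^*\|\le Cq^k\|\xi-\xi^*\|$ for all $k$ and all $\xi$ near $\xi^*$. It is linearly unstable if $DT(\xi^*)$ has an eigenvalue of modulus greater than one.
\end{definition}

\begin{definition}[Generic Weights]
The weights of a tanh network are generic if:
\begin{itemize}
\item[(G1)] all entries of $W_2,\dots,W_L$ are nonzero;
\item[(G2)] for each $l<L$, the rows of $W_l$ are linearly independent over $\Q$;
\item[(G3)] for $j\ne k$, the gradients $\nabla_xz_{L-1,j}$ and $\nabla_xz_{L-1,k}$ are not everywhere parallel.
\end{itemize}
\end{definition}
Conditions (G1) and (G2) exclude countably many proper subspaces. With zero biases, the Jacobian of $z_{L-1}$ at $x=0$ is $W_{L-1}\cdots W_1$. If $d$ and all hidden widths are at least two, this product can have pairwise non-parallel rows. By analyticity in the weights, (G3) also fails only on a null set.

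For a nonzero vector $v$, we write $[v]$ for its class in projective space. We write $v\parallel w$ if $v$ and $w$ are linearly dependent. By analyticity, Assumption~\ref{ass:model} implies that $A$ spans $\R^P$ on every nonempty open subset of $X$.

\section{Preliminary Results}
The first lemma is a local form of the fundamental theorem of projective geometry.
\begin{lemma}\label{lem:plane}
Let $D\subset\R^2$ be an open disc centered at $0$, and let $g:D\to\R^3\setminus\{0\}$ be continuous. Suppose that $g$ maps collinear triples to linearly dependent triples, and that $g$ spans $\R^3$ on every nonempty open set. Then $g(u)\parallel N(1,u)$ near $0$ for an invertible $3\times3$ matrix $N$.
\end{lemma}
\begin{proof}
\emph{Non-collinear triples have independent images.} Let $u,u',w$ be non-collinear. First assume that $g(w)$ is parallel to neither $g(u)$ nor $g(u')$. Suppose that the three images lie in a two-dimensional subspace $E$. Then $g$ maps the segment $[u',w]$ into $E$. For $w'$ on this segment and close to $w$, the vectors $g(u)$ and $g(w')$ span $E$, so $g$ maps $[u,w']$ into $E$. These segments cover an open set, a contradiction.

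Now let $u\ne u'$ be arbitrary. By the spanning hypothesis, some $w$ off their line has $g(w)\notin\operatorname{span}\{g(u),g(u')\}$. The previous paragraph then shows that $g(u)$ and $g(u')$ are not parallel. Hence that paragraph applies to every non-collinear triple.

\emph{A M\"obius net.} Take a closed triangle in $D$ with centroid $0$, and use homogeneous barycentric coordinates $[a:b:c]$. Any three of the images of its vertices and centroid are independent. After composing $g$ with an invertible linear map, we may assume that $[g]$ fixes these four points. If two distinct lines each contain two fixed points and meet in the triangle, their intersection is fixed. In particular, a fixed interior point $[a:b:c]$ has fixed projections $[a:b:0]$, $[a:0:c]$ and $[0:b:c]$. Conversely, an interior point with two fixed projections is fixed.

If $[k:1:1]$ is fixed, so is $[k+1:1:1]$. Indeed, it is the intersection of the line through $[k:1:0]$ and $[1:0:1]$ with the line through $[1:0:0]$ and $[1:1:1]$. By induction and symmetry, $[a:0:1]$ and $[0:b:1]$ are fixed for all positive integers $a,b$. Hence so are $[a:b:1]$ and $[a:b:0]$. Likewise $[0:b:c]$ is fixed for every positive integer $c$, and therefore so is $[a:b:c]$. These points are dense in the triangle, and $[g]$ is continuous.
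\end{proof}

We use the following case of Ax's theorem.
\begin{lemma}[Ax {\cite[Theorem 3]{ax}}]\label{lem:ax}
Let $g_1,\dots,g_N$ be real analytic functions on a connected open subset of $\R^d$. Suppose that no nontrivial rational linear combination of them is constant. Then the field $\R(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+s$ over $\R$, where $s$ is the generic rank of the Jacobian of $(g_1,\dots,g_N)$.
\end{lemma}

\begin{lemma}\label{lem:alg}
Consider a tanh network with $d\ge1$ that satisfies (G1) and (G2). As functions on any nonempty open set, the entries of $a_0,\dots,a_{L-1}$ are algebraically independent over $\R$. The entries of $A$ are linearly independent, and so are the entries of each $\delta_l$.
\end{lemma}
\begin{proof}
The entries of $a_0=x$ are algebraically independent. Suppose that those of $a_0,\dots,a_{l-1}$ are, where $l<L$. Choose $t\ne0$ such that the rows of $W_1$ and of $tI_d$ are jointly independent over $\Q$. By (G2), this excludes only countably many $t$. Consider the $N=d+n_1+\dots+n_l$ entries of $tx,2z_1,\dots,2z_l$.

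No nontrivial rational combination of them is constant. If its highest layer is $s\ge2$, it has a nonzero linear term in $a_{s-1}$ by (G2), while its other terms involve only lower layers. Otherwise it is a nonconstant affine function of $x$, by the choice of $t$.

Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, the field in Lemma~\ref{lem:ax} is generated by the $N+d$ entries of $x,e^{tx},a_1,\dots,a_l$. Its transcendence degree is at least $N+d$. These generators are therefore algebraically independent, which completes the induction.

We may now treat all activations as free variables. For $l<L$,
\begin{equation}\label{eq:q}
\delta_{l,j}=(1-a_{l,j}^2)\,q_{l,j},\qquad q_{l,j}=\sum\nolimits_k(W_{l+1})_{kj}\,\delta_{l+1,k},
\end{equation}
and $q_{l,j}$ involves only layers above $l$. If the entries of $\delta_{l+1}$ are linearly independent, then $q_{l,j}\neq0$ by (G1). Comparing coefficients of $a_{l,j}^2$ then shows that the entries of $\delta_l$ are linearly independent. By downward induction this holds for all $l$.

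Finally, suppose that $\sum_{l,j}\delta_{l,j}\,\alpha_{l,j}^T\tilde a_{l-1}=0$, and let $l$ be the lowest layer with some $\alpha_{l,j}\ne0$. The case $l=L$ is impossible because the entries of $\tilde a_{L-1}$ are independent. If $l<L$, the coefficient of $a_{l,j}^2$ is $-q_{l,j}\,\alpha_{l,j}^T\tilde a_{l-1}\ne0$, a contradiction.
\end{proof}

\section{Main Proofs}
\textbf{Proof of Lemma~\ref{lem:det}}
\begin{proof}
Differentiating $\Phi(\theta,x,f(\theta,x))=0$ at $\theta^*$ gives $\partial_\theta\Phi=B(x)A(x)^T$. Hence $DG_S(\theta^*)=J_S$. Let $T$ be the full iteration, and let subscripts denote partial derivatives at its fixed point. The derivative of $u(\theta)$ is $(I-U_u)^{-1}U_\theta$, so Definition~\ref{def:alg}(b) gives
\[
\Gamma_\theta+\Gamma_u(I-U_u)^{-1}U_\theta=HJ_S .
\]
By the Schur complement formula,
\[
\det(I-DT)=\det\begin{pmatrix}\Gamma_\theta&\Gamma_u\\-U_\theta&I-U_u\end{pmatrix}=\det(I-U_u)\det H\det J_S .
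\]
A real matrix $Z$ with spectral radius below one has $\det(I-Z)>0$, because $\det(I-tZ)$ has no zero for $t\in[0,1]$. This applies to $U_u$. Linear convergence gives $\|(DT)^k\|\le Cq^k$, so it then applies to $DT$ as well. This proves the first claim. If $\det H\det J_S<0$, the characteristic polynomial of $DT$ is negative at $1$ and positive at $+\infty$. It therefore has a root above $1$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
\emph{Step 1: reference points.} Fix $x_0\in X$. Choose a three-dimensional subspace $Y$ that contains $A(x_0)$ and lies in the span of $A(x_0)$ and its first partial derivatives. Choose $p\in X^P$ such that:
\begin{itemize}
\item[(i)] $A_p$ and $B_p$ are invertible;
\item[(ii)] $B(x_0),B(p_2),\dots,B(p_P)$ are linearly independent;
\item[(iii)] for each $k\ge3$, the space $Y$ and the vectors $A(p_i)$ with $i\notin\{1,2,k\}$ together span $\R^P$.
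\end{itemize}
Each of these finitely many conditions is open. Each is also dense: $A$ and $B$ span $\R^P$ on every open set, so the points can be perturbed one at a time until each new vector leaves the span of the previous ones. Hence $p$ exists.

Replace $A$ by $A_p^{-1}A$ and $B$ by $B_p^{-1}B$. This preserves both the hypothesis and the conclusion. Now $A(p_i)=B(p_i)$ is the $i$-th standard basis vector. Denote the coordinates of $A$ and $B$ by $A^i$ and $B^i$. Condition (ii) says that $B^1(x_0)\ne0$.

\emph{Step 2: projection to three coordinates.} Fix $k\ge3$, and put $\hat A=(A^1,A^2,A^k)$ and $\hat B=(B^1,B^2,B^k)$. Replace $p_1,p_2,p_k$ by variable points $x,x',x''$ and keep the other reference points. The two $P\times P$ determinants become
\[
\det\bigl(\hat A(x),\hat A(x'),\hat A(x'')\bigr)\qquad\text{and}\qquad
\Delta(x,x',x'')=\det\bigl(\hat B(x),\hat B(x'),\hat B(x'')\bigr).
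\]
By (iii), projection onto these three coordinates is injective on $Y$. Thus $\hat A(x_0)\ne0$, and $[\hat A]$ is a submersion into the projective plane at $x_0$. So there are local coordinates $x=(u,t)\in D\times F$, centered at $x_0$, in which
\[
\hat A(u,t)=\alpha(u,t)\,Q(1,u),\qquad \alpha>0,\qquad B^1\ne0 .
\]
Here $D$ is a disc, $F$ is a ball (a point if $d=2$), and $Q$ is a constant invertible matrix.

\emph{Step 3: signs force collinearity.} The triples $(x,x',x'')$ for which $(u,u',u'')$ is a positively oriented triangle form a connected set. To see this, note that such triangles in the plane form the connected set $\R^2\times GL_2^+(\R)$, and any path of them can be scaled into $D$. The corresponding $P$-tuples therefore lie in one component of $\Omega$.

By hypothesis, $\Delta\ge0$ on all these triples or $\Delta\le0$ on all of them. By antisymmetry, the opposite inequality holds on negatively oriented triples. A triple with collinear $u,u',u''$ is a limit of triples of both kinds. Hence $\Delta=0$ whenever $u,u',u''$ are collinear.

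Take $u=u'$ and let $x''$ vary. Since $\hat B(x'')$ spans $\R^3$, we obtain $\hat B(u,t)\parallel\hat B(u,t')$. It follows that $g(u)=\hat B(u,0)$ satisfies the hypotheses of Lemma~\ref{lem:plane}. So there is an invertible $3\times3$ matrix $M_k$ such that
\begin{equation}\label{eq:cross}
\hat B(x)\times M_k\hat A(x)=0\qquad\text{for $x$ near }x_0 .
\end{equation}

\emph{Step 4: analytic continuation.} By \eqref{eq:cross} for $k=3,\dots,P$, all ratios $B^i/B^1$ are analytic near $x_0$. The point $x_0$ was arbitrary. Thus, near every point of $X$, the map $B$ is a nonvanishing continuous multiple of an analytic map.

Now keep one $x_0$ and its reference points. By the identity theorem and the connectedness of $X$, equation \eqref{eq:cross} holds on all of $X$. Evaluating it at $p_1$, $p_2$ and $p_k$ shows that $M_k$ is diagonal. Hence there are constants $\mu_i\ne0$ such that
\[
A^1B^i=\mu_iB^1A^i\quad\text{on }X\qquad(i=2,\dots,P).
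\]
Let $M=\operatorname{diag}(1,\mu_2,\dots,\mu_P)$. Then $B\parallel MA$ on the dense set where $A^1\ne0$, and so everywhere. Neither vector vanishes. Therefore $B=cMA$ with $c$ continuous and of constant sign, and the sign can be absorbed into $M$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:net}}
\begin{proof}
The entry of $A$ for the output bias is $1$, and $A$ spans $\R^P$ by Lemma~\ref{lem:alg}. At a given input choose $j$ with $\delta_{1,j}\ne0$. Three entries of $A$ are $\delta_{1,j}$ and its products with the first two input coordinates. This vector in $\R^3$ and its first two partial derivatives have determinant $\delta_{1,j}^3\neq0$. This proves Assumption~\ref{ass:model}.

Equation \eqref{eq:layer} clearly defines a gradient rule. Conversely, let $B=cMA$, and let $\mathcal A$ be the span of the entries of $A$. By Lemma~\ref{lem:alg}, we may view $\mathcal A$ as a space of polynomials in the activations. Equation \eqref{eq:q} gives two facts about its elements:
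\begin{itemize}
\item no monomial contains two different variables of the same layer;
\item the part of degree exactly one in $a_{l-1}$ is a combination of the products $\delta_{l,k}a_{l-1,i}$.
\end{itemize}
Put $\varphi=b_{l,j}/c$. Then $\varphi\in\mathcal A$, and $\varphi a_{l-1,i}\in\mathcal A$ for every $i$. Layer $l-1$ has at least two variables. If $\varphi$ involved one of them, multiplying by another would contradict the first fact. So $\varphi a_{l-1,1}$ is homogeneous of degree one in $a_{l-1}$. By the second fact, $\varphi$ is a constant combination of the entries of $\delta_l$. This proves \eqref{eq:layer}. Each $N_l$ is invertible because the entries of $B$ are linearly independent. Condition (G3) was not used.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a)$\Rightarrow$(b). Let $p\in\Omega$ and $n\ge P$. Form $S$ by repeating each $p_i$ some number $\nu_i\ge1$ of times, with $\sum_i\nu_i=n$. Then $S$ is well-posed, and
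\begin{equation}\label{eq:rep}
\det J_S=\Bigl(\prod\nolimits_i\nu_i\Bigr)\det A_p\det B_p .
\end{equation}
Lemma~\ref{lem:det} gives $\det B_p\ne0$.

(b)$\Rightarrow$(c). Every $x\in X$ belongs to a tuple in $\Omega$, so $B(x)\ne0$. Every nonempty open $V$ contains the points of a tuple in $\Omega$, so $B(V)$ spans $\R^P$. The continuous function $\det B_p$ has no zero on $\Omega$ and thus has one sign on each component. Lemma~\ref{lem:rigid} applies.

(c)$\Rightarrow$(a). Use $\theta^{k+1}=\theta^k-\eta M^{-1}G_S(\theta^k)$. Its Jacobian at $\theta^*$ is $I-\eta\sum_ic(x_i)A(x_i)A(x_i)^T$. The sum is positive definite. For small $\eta>0$ the map is therefore a contraction near $\theta^*$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:open}}
\begin{proof}
Suppose first that $B$ spans $\R^P$ on every nonempty open set. By Lemma~\ref{lem:rigid}, $\det B_p$ takes both signs on a component of $\Omega$. The sign of $\det A_p$ is constant there, so some $p$ has $\det A_p\det B_p<0$. By \eqref{eq:rep}, repeating its points gives a well-posed $S\in X^n$ with $\det J_S<0$. Both properties are open.

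For (b), mix equally the uniform distributions on small balls around $p_1,\dots,p_P$. By continuity, $\det\mathbb E[BA^T]<0$ and $\mathbb E[AA^T]$ is positive definite. By the law of large numbers, a sample is well-posed and has $\det J_S<0$ with probability tending to one. In both parts, Lemma~\ref{lem:det} gives linear instability.

If instead $B(V)$ lies in a hyperplane for some nonempty open $V$, choose $p\in\Omega\cap V^P$ and make the same constructions inside $V$. Then $J_S$ is always singular, and Lemma~\ref{lem:det} excludes linear convergence.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:layer}}
\begin{proof}
A gradient rule preserves linear independence, so (a) excludes (b). Suppose that (b) fails. By (G2), there is a direction $e$ such that the entries of $W_1e$ are independent over $\Q$. Let $\ell$ be a line with this direction that meets $X$.

Let $E$ be any affine plane containing $\ell$. In affine coordinates on $E$, the model is a tanh network with two inputs and $P_2$ parameters. It satisfies (G1) and (G2), and it has the same hidden activations and the same $\delta_l$. Let $A^E$ be its gradient, and let $B^E$ be the layer-wise feedback built from the same $b_l$. On $E\cap X$, one injective linear map sends $A^E$ to $A$ and $B^E$ to $B$.

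Since (b) fails, $A^E$ and $B^E$ satisfy condition (b) of Theorem~\ref{thm:main} on the convex set $E\cap X$. That theorem and Lemma~\ref{lem:net}, which does not use (G3), give
\[
b_L\neq0,\qquad b_l=b_LN_l^E\delta_l\qquad\text{on }E\cap X,
\]
with invertible matrices $N_l^E$. By Lemma~\ref{lem:alg} with one input, the entries of $\delta_l$ are linearly independent on $\ell\cap X$. Hence $N_l^E$ does not depend on $E$. These planes cover $X$, and $b_L$ has constant sign, so (a) holds.

For the last claim, take $r\ne0$ with $\sum_ir_iB(x_i)=0$, and set $y_i=f(\theta^*,x_i)-tr_i$ for small $t\ne0$. At $\theta^*$ the total signal is zero, while the gradient of the loss is $t\sum_ir_iA(x_i)\ne0$. The map $\theta\mapsto(f(\theta,x_i))_i$ is a submersion at $\theta^*$. So weights within distance $O(|t|)$ of $\theta^*$ fit these labels exactly.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:back}}
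\begin{proof}
The displayed conditions give $b_l=D_l\delta_l$ by downward induction. Conversely, suppose that \eqref{eq:back} is a gradient rule. Since $b_L=1$, Lemma~\ref{lem:net} gives $b_l=N_l\delta_l$ with invertible $N_l$. In the last hidden layer, dropping the layer index,
\[
(R_L)_j\,\psi(z_j)=\sum\nolimits_kN_{jk}(W_L)_k(1-a_k^2).
\]
Take the gradient in $x$ and then the exterior product with $\nabla z_j$:
\[
\sum\nolimits_{k\ne j}N_{jk}(W_L)_k\,a_k(1-a_k^2)\,\nabla z_k\wedge\nabla z_j=0 .
\]
The entries of $\nabla z_k\wedge\nabla z_j$ are polynomials in the lower layers, and by (G3) they are not all zero. Lemma~\ref{lem:alg} and (G1) give $N_{jk}=0$ for $k\neq j$. Thus $N_{jj}\ne0$, and $\psi=\gamma h'$ with $\gamma\neq0$ on the interval $z_j(X)$. By analyticity this holds on $\R$.

Now let $l<L$, and suppose that $N_{l+1}=D_{l+1}$ is diagonal. Equations \eqref{eq:back} and \eqref{eq:q} give
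\[
\gamma(1-a_{l,j}^2)\bigl(R_{l+1}^TD_{l+1}\delta_{l+1}\bigr)_j=\sum\nolimits_i(N_l)_{ji}(1-a_{l,i}^2)\,q_{l,i}.
\]
Compare the coefficients of $a_{l,i}^2$. The case $i\ne j$ shows that $N_l=D_l$ is diagonal. The case $i=j$, with the linear independence of the entries of $\delta_{l+1}$, gives $\gamma R_{l+1}^TD_{l+1}=D_lW_{l+1}^T$. Downward induction from $D_L=1$ proves the claim.

For direct feedback, the same comparison in layer $1$ shows that every $(N_1)_{ji}q_{1,i}$ is constant. If $L\ge3$, then $q_{1,i}$ is nonconstant, because its coefficient of $a_{2,k}^2$ is $-(W_2)_{ki}q_{2,k}\ne0$. Hence $N_1=0$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:invert}}
\begin{proof}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto the column space of the matrix with rows $\tilde x_i^T$. Let $\Lambda_j=\operatorname{diag}\bigl(h'(\tilde x_i^Tw_j^*)\bigr)_i$. To first order, the targets of neuron $j$ differ from its pre-activations by $-v_j\Lambda_j^{-1}r/\tau$. Least squares realizes the projection of this vector by $\Pi$. The residual therefore changes by $-Kr/\tau$, where
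\[
K=\frac1m\sum\nolimits_j\Lambda_j\Pi\Lambda_j^{-1}.
\]
If the inputs are affinely independent, then $\Pi=I$ and $K=I$.

Otherwise $\Pi\ne I$. Since $\Pi$ fixes the all-ones vector, it is not diagonal. By the law of large numbers, $K$ converges to the matrix $\bar K$ with entries
\[
\bar K_{ik}=\Pi_{ik}C_{ik},\qquad C_{ik}=\mathbb E[s_{ik}],\qquad s_{ik}=\frac{h'(w^T\tilde x_i)}{h'(w^T\tilde x_k)},
\]
where $w$ is standard Gaussian. The expectations are finite because $h'\le1$ and $1/h'=\cosh^2$.

The inputs have equal norms, so the pair $(w^T\tilde x_i,w^T\tilde x_k)$ is exchangeable. Hence $C$ is symmetric, $C_{ii}=1$, and $C_{ik}=\frac12\mathbb E[s_{ik}+s_{ik}^{-1}]$. For $i\ne k$ we have $\tilde x_i\ne\pm\tilde x_k$, so $s_{ik}\neq1$ almost surely and $C_{ik}>1$. Using $(I-\Pi)\Pi=0$,
\[
\operatorname{tr}\bigl[(I-\Pi)\bar K\bigr]=\operatorname{tr}\bigl[(I-\Pi)(\bar K-\Pi)\bigr]=-\sum\nolimits_{i\ne k}\Pi_{ik}^2\,(C_{ik}-1)<0 .
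\]
Since $I-\Pi$ is positive semidefinite, the symmetric matrix $\bar K$ has a negative eigenvalue. By continuity of eigenvalues, $K$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$ with probability tending to one.

The Jacobian of the sweep in the weights is $I-Z_1Z_2/\tau$, where $Z_2$ is the Jacobian of the residual and $K=Z_2Z_1$. It therefore has the eigenvalue $1-\lambda/\tau$, whose modulus exceeds one for every $\tau>0$.
\end{proof}

\end{document}
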